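# Lower Bounds for Computing Integrated Rank-Weighted Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramsay, Durocher and Leblanc compute the integrated rank-weighted (IRW) depth of a point, with respect to $n$ observations in $\mathbb R^d$, in $O(n^{d-1}\log n)$ time. We show that this is optimal up to logarithmic factors in every odd dimension $d\ge3$. The bound uses no complexity assumption. It holds for exact algorithms on real inputs that branch for free and evaluate arbitrary smooth functions of boundedly many arguments at unit cost. For odd $d$, almost every sample requires $\Omega(h/\log h)$ operations, where $h$ counts the nearly halving hyperplanes spanned by the query point and the data, and $O(h)$ numerical operations suffice. For even $d\ge4$, our unconditional worst-case bound is $\Omega(n^{d-2}/\log n)$. Under the Strong Exponential Time Hypothesis, the exponent $d-1$ is necessary for every $d\geq 3$, even for integer data bounded by $n$ and additive error $n^{-d}$. On such data, integrated dual depth can be found to the same accuracy in near-linear time.

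## 1. Introduction

A depth measure ranks multivariate observations from the centre outward. Its usefulness depends on the cost of evaluating it, which often grows quickly with the dimension. Integrated depths are attractive in this respect because they average over projections instead of optimizing over them. Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and let $F_u$ be the distribution function of $X\cdot u$ when $X\sim F$.

**Definition 1** (Cuevas and Fraiman, 2009, [4]; Ramsay et al., 2019, [13])**.** The *integrated dual* (ID) and *integrated rank-weighted* (IRW) depths of $y\in\mathbb R^d$ are

$$D_{ID}(y;F)=4\int F_u(y\cdot u)\,(1-F_u(y\cdot u))\,d\sigma(u),$$

$$D_{IRW}(y;F)=2\int \min\{F_u(y\cdot u),\,1-F_u(y\cdot u-)\}\,d\sigma(u).$$

The sample versions use the empirical distribution $F_n$. Ramsay et al. [13] write them as weighted averages over $O(n^{d-1})$ regions of the sphere, with spherical volumes as weights. Counting such volumes at unit cost, this gives an $O(n^{d-1}\log n)$ algorithm. They suggest that IRW depth may well admit a faster algorithm, and they regard the two depths as computationally alike. We study how much faster an algorithm can be.

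We show that in odd dimensions only logarithmic factors can be saved in the worst case. This holds whichever smooth special functions of boundedly many arguments are available, and even if all sorting and searching is free. In that model we determine the cost of almost every individual sample, up to a logarithm. We then give a conditional lower bound with exponent $d-1$ for finite precision, in every dimension $d\ge3$. ID depth behaves differently: in every fixed dimension it takes $O(n^2)$ operations exactly, and near-linear time to inverse polynomial accuracy on bounded integer data.

Work on IRW depth since [13] has addressed affine invariance [3], Monte Carlo guarantees [6] and private medians [14]. We know of no earlier superlinear lower bound for evaluating it. For halfspace and simplicial depth in the plane, Aloupis et al. [2] prove $\Omega(n\log n)$ bounds. Afshani et al. [1] show that simplicial depth is #P-complete and W[1]-hard when the dimension varies.

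The closest precedent for our unconditional bound is due to Shamos and Yuval [15]. They show that the mean distance among $n$ planar points requires quadratically many square roots. To allow arbitrary smooth primitives, we combine two older ideas. One is the counting of derivatives of superpositions, familiar from Hilbert's thirteenth problem [18]. The other is the dimension argument of Shoup and Smolensky [16], which Lokam [12] applied to square roots of primes. What connects them to depth is that, in odd dimensions, each nearly halving hyperplane places an independent square root in a mixed derivative of IRW depth.

Section 2 treats exact computation and compares IRW depth with other integrated depths. Section 3 treats finite precision. Section 4 discusses what remains open. All proofs are in Appendix A.

## 2. Exact Computation of IRW Depth

Throughout, $d\ge3$ is fixed, $k=d-1$ and $n\ge d$. We take $y=0$ and a sample $\mathbf X=(X_1,\dots,X_n)$ of nonzero vectors. The sample is *generic* if every square minor of the $n\times d$ data matrix is nonzero.

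A *profile* is a function $\phi:\{0,\dots,n\}\to\mathbb R$ with $\phi(j)=\phi(n-j)$. It defines

$$D_\phi(\mathbf X)=\int\phi\big(\#\{i:X_i\cdot u>0\}\big)\,d\sigma(u).$$

IRW depth has profile $2\min(j,n-j)/n$, and ID depth has profile $4j(n-j)/n^2$. We write $\Delta\phi(j)=\phi(j+1)-\phi(j)$.

**Definition 2.** For a generic sample, a set $I$ of $k$ indices is *balanced* if each open side of the hyperplane spanned by $\{X_i:i\in I\}$ contains fewer than $n/2$ observations. The number of balanced sets is $h(\mathbf X)$.

### 2.1. A shorter weighted representation

By symmetry it is enough to integrate over directions proportional to $(t,1)$ with $t\in\mathbb R^k$. Put $\ell_i(t)=X_i\cdot(t,1)$ and $j(t)=\#\{i:\ell_i(t)>0\}$. With $V_d$ the surface area of $S^{d-1}$,

$$D_\phi(\mathbf X)=\int_{\mathbb R^k}\phi(j(t))\,\omega(t)\,dt,\qquad \omega(t)=\frac{2}{V_d}(1+|t|^2)^{-d/2}.\tag{1}$$

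Let $E_r=\mathbb R^r\times\{0\}\subseteq\mathbb R^k$. For a generic sample and a set $J$ of $r\le k$ indices, the functions $\ell_i$, $i\in J$, have a unique common zero $t_J$ in $E_r$. Write $j_J=j(t_J)$. A set $I$ of size $k$ is balanced exactly when $j_I<n/2<j_I+k$.

**Theorem 1.** *For generic samples there are signs $\epsilon_{J,i}\in\{-1,1\}$, locally constant in $\mathbf X$, such that every profile satisfies*

$$D_\phi(\mathbf X)=\sum_{|J|\le k}\Big(\prod_{i\in J}\epsilon_{J,i}\Big)\,\Delta^{|J|}\phi(j_J)\,w_J,\tag{2}$$

*where $w_J=2\sigma\{u:u_d>0,\ \epsilon_{J,i}X_i\cdot u>0\text{ for }i\in J\}$. For IRW depth, only $O(h(\mathbf X))$ terms are nonzero.*

Identity (2) comes from a signed cone decomposition of the kind introduced by Varchenko and Gel'fand [17] and Lawrence [11]. Each $w_J$ is twice a Gaussian orthant probability with nonsingular covariance. It is therefore a smooth function of at most $k$ observations.

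The next result describes the size of $h$.

**Proposition 1.**

1. *(Every Generic Sample) We have $h(\mathbf X)\ge\binom{n}{d-2}/(d-1)$.*
2. *(Worst Case) For each $0\le j\le n$, there is a nonempty open set of generic samples with at least $\lfloor\min(j,n-j)/k\rfloor^k$ sets $I$ of size $k$ satisfying $j_I=j$. In particular, $h(\mathbf X)=\Omega(n^{d-1})$ on a nonempty open set.*
3. *(Symmetric Data) For an i.i.d. sample from an absolutely continuous distribution that is half-space symmetric about $0$, $\mathrm E\,h(\mathbf X)=\Theta(n^{d-3/2})$.*

### 2.2. The lower bound

Depth values are typically transcendental, so an exact algorithm needs more than arithmetic. We allow it to choose its own primitives. Fix an integer $b\ge d^2$, on which implied constants may depend.

**Definition 3.** A *program* of length $s$ computes values $f_1,\dots,f_s$ in order and outputs $f_s$. Each $f_i$ is obtained by applying a function $g_i$ to at most $b$ input coordinates or earlier values. Here $g_i$ may be any $C^k$ function on an open set.

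An *exact algorithm* for $D_\phi$ is a countable family of programs such that, for each sample, at least one program is defined there and outputs $D_\phi(\mathbf X)$. Its *cost* at $\mathbf X$ is the length of the shortest such program.

A real RAM algorithm gives such a family, with one program for each execution path. The cost is then at most its running time. Comparisons, minima and rounding to integers only affect which path is followed. Exceptional arguments, as in $\sqrt0$, are handled by branching to a constant. Roots, logarithms, inverse trigonometric functions and volumes of spherical simplices are all permitted. In particular, triangulating the regions used in [13] gives an exact algorithm of cost $O(n^{d-1})$ on every sample.

Let $h_\phi(\mathbf X)$ count the sets $I$ of size $k$ with $\Delta^k\phi(j_I)\ne0$.

**Theorem 2.** *Let $d\ge3$ be odd and let $B=\binom{b+k}{k}$. For every profile $\phi$ and every exact algorithm for $D_\phi$, the cost at Lebesgue almost every sample is at least*

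$$\frac{h_\phi(\mathbf X)}{B\log_2\!\big(e\,(h_\phi(\mathbf X)+1)\big)}.$$

*For IRW depth, $h_\phi(\mathbf X)=h(\mathbf X)$.*

Theorems 1 and 2 and Proposition 1 immediately give the following.

**Corollary 1.** *Let $d\ge3$ be odd. Every exact algorithm for IRW depth has*

1. *cost $\Omega(n^{d-1}/\log n)$ in the worst case;*
2. *expected cost $\Omega(n^{d-3/2}/\log n)$ on the symmetric samples of Proposition 1;*
3. *cost $\Omega(n^{d-2}/\log n)$ on almost every sample.*

*There is an exact algorithm of cost $O(h(\mathbf X))$ on generic samples, so the first two bounds are sharp in this model up to a factor $O(\log n)$.*

The upper bound $O(h)$ counts numerical operations only. It does not include the search for the nonzero terms of (2). The lower bounds hold however that search is done.

Some smoothness is needed in Definition 3. With merely continuous primitives, Kolmogorov's superposition theorem [9] would give cost $O(n^2)$ in every fixed dimension.

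### 2.3. Comparison to other integrated depths

Ramsay et al. [13] propose raising the projected rank deviation to a power $a>0$. The corresponding profile is

$$\phi_a(j)=1-|2j/n-1|^a.$$

This gives IRW depth for $a=1$ and ID depth for $a=2$.

**Corollary 2.** *Fix $d\ge3$ and $a>0$. Let $p=a$ if $a$ is an even integer with $a\le d-1$, and let $p=d-1$ otherwise. The optimal worst-case cost of $D_{\phi_a}$ is $O(n^p)$. It is $\Omega(n^p/\log n)$ if $p$ is even, and $\Omega(n^{p-1}/\log n)$ if $p$ is odd.*

This determines the exponent for the whole family in odd dimensions, and for ID depth in all dimensions $d\ge3$.

**Example 1: Gaussian Data**

Consider the depth of the origin in a standard normal sample. Up to logarithms, the optimal expected cost of IRW depth is $n^{3/2}$ when $d=3$ and $n^{7/2}$ when $d=5$. For ID depth with $d=3$ we have $h_\phi=\binom n2$, so almost every sample costs $\Omega(n^2/\log n)$. With $d=5$ it still costs only $O(n^2)$. Thus IRW depth needs fewer numerical operations than ID depth in three dimensions, and far more in five.

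## 3. Computation to Finite Precision

A lower bound for exact values need not survive rounding. ID depth illustrates this, through a standard use of the fast multipole method [7]. In this section, time is measured on an ordinary word RAM, and repeated observations are allowed.

**Proposition 2.** *Fix $d$ and $C>0$. For $n$ nonzero points of $\{-n,\dots,n\}^d$, the value $D_{ID}(0;F_n)$ can be computed to additive error $n^{-C}$ in time $n(\log n)^{O(1)}$.*

For IRW depth, any polynomial saving over $n^{d-1}$ would give an exponential saving over exhaustive search for a broad class of optimization problems.

**Theorem 3.** *Fix $d\ge3$ and $0<\delta\le1$. Suppose that a deterministic or bounded-error randomized algorithm computes $D_{IRW}(0;F_n)$ to additive error $n^{-d}$ in time $O(n^{d-1-\delta})$, for all samples of $n$ nonzero points of $\{-n,\dots,n\}^d$. Then an algorithm of the same type finds, in time*

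$$2^{(1-\delta/(d-1))N+o(N)},$$

*the maximum over $\{0,1\}^N$ of any multilinear integer polynomial of degree $o(N/\log N)$ whose coefficients have absolute sum $2^{o(N)}$.*

The Strong Exponential Time Hypothesis (SETH) [8] says that there is no $c<2$ such that $r$-SAT on $N$ variables can be solved in time $O(c^N)$ for every fixed $r$. For randomized algorithms we use its randomized form. The number of satisfied clauses is a polynomial of degree at most $r$, so the conclusion of Theorem 3 contradicts SETH. It would also give the same saving for Max-$r$-SAT.

Taking $\varepsilon=n^{-d}$ gives a restriction on approximation schemes.

**Corollary 3.** *Assume SETH and let $d\ge3$. If IRW depth can be computed to additive error $\varepsilon$ in time $O(n^\alpha\varepsilon^{-\gamma})$, then $\alpha+d\gamma\ge d-1$.*

The Monte Carlo method of [4, 13] has $\alpha=1$ and $\gamma=2$. Under SETH, every method that is linear in $n$ has $\gamma\ge1-2/d$.

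## 4. Discussion

In odd dimensions, the weighted average algorithm of [13] has the best possible worst-case exponent among exact algorithms with smooth primitives. The cost comes from the corner of $\min(j,n-j)$ at the median, which makes every balanced hyperplane contribute to the depth. The quadratic profile of ID depth involves only pairs of observations.

For even $d$, our unconditional bound falls short of the upper bound by a factor $n\log n$. The derivatives used in the proof of Theorem 2 are then rational functions of the data, so the argument does not apply directly. Theorem 3 gives the exponent $d-1$ in these dimensions, but conditionally and in a different model.

It also remains open whether the logarithm in Theorem 2 can be removed. For approximation, it would be useful to find the optimal dependence on $\varepsilon$ between Corollary 3 and the Monte Carlo rate.

## Appendix A Proofs

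**Proof. Proposition 1**

*Property 1:* Fix a set $J$ of $d-2$ indices. Move $u$ halfway around the unit circle orthogonal to $\{X_i:i\in J\}$. The sum $\sum_i\operatorname{sgn}(X_i\cdot u)$ ends at the negative of its initial value. By genericity it changes in steps of one, so it vanishes somewhere.

At that position, each open side of $u^\perp$ contains fewer than $n/2$ observations. If $u^\perp$ contains no further observation, rotate until it first does. This gives a balanced set containing $J$. Each balanced set contains $d-1$ such sets $J$, which proves the bound.

*Property 2:* Let $m=\lfloor\min(j,n-j)/k\rfloor$. Choose observations whose functions $\ell_i$ are

$$t_l-z\quad\text{and}\quad z+\tfrac12-t_l,\qquad 1\le l\le k,\quad z=1,\dots,m,$$

together with $j-km$ copies of the constant $1$ and $n-j-km$ copies of $-1$.

At each point of $\{1,\dots,m\}^k$, exactly $k$ of these functions vanish and their gradients are independent. Exactly $j$ of the others are positive. These $m^k$ vertices and their signs persist under all sufficiently small perturbations, and the generic perturbations form a nonempty open set. For $j=\lceil n/2\rceil-1$, the corresponding sets are balanced.

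*Property 3:* Condition on $\{X_i:i\in I\}$. The number of observations on a given side of their span is binomial with parameters $n-k$ and $1/2$. By Stirling's formula, it lies in $(n/2-k,n/2)$ with probability $\Theta(n^{-1/2})$. Now sum over the $\binom nk$ sets $I$. □

**Proof. Theorem 1**

Let $1\le r\le k$. By genericity, the hyperplanes $\ell_i=0$ form a simple arrangement in $E_r$. No vertex lies in $E_{r-1}$, and no edge is parallel to $E_{r-1}$.

For $|J|=r$, the hyperplanes indexed by $J$ divide $E_r$ into $2^r$ cones with apex $t_J$. Exactly one has all its edges pointing away from $E_{r-1}$. Define the signs so that this cone is $\{\epsilon_{J,i}\ell_i>0,\ i\in J\}$. These signs and the counts $j_J$ are locally constant in $\mathbf X$.

We claim that, at points of $E_r$ lying on none of the hyperplanes,

$$\phi(j(t))=\sum_{|J|\le r}\Delta^{|J|}\phi(j_J)\prod_{i\in J}\epsilon_{J,i}\mathbb 1\{\epsilon_{J,i}\ell_i(t)>0\}.\tag{3}$$

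This is clear for $r=0$. Assume it for $r-1$, and let $R$ be the difference of the two sides on $E_r$. Then $R$ is constant on each open cell of the arrangement. It vanishes on cells meeting $E_{r-1}$, because the new cones miss $E_{r-1}$.

At a vertex $t_J$, form the alternating sum over the $2^r$ incident cells, with signs $\prod_{i\in J}\operatorname{sgn}\ell_i$. The left side of (3) gives $\Delta^r\phi(j_J)$, and so does the term indexed by $J$. Every other term omits some index of $J$ and gives zero. Hence the alternating sum of $R$ is zero.

Now take a cell that misses $E_{r-1}$. Its closure is a polyhedron containing no line, so its distance to $E_{r-1}$ is attained at a vertex. Near that vertex, the cell coincides with the outward cone. All other cells at the vertex come strictly closer to $E_{r-1}$. Induction over the cells in order of distance therefore gives $R=0$, proving (3). Taking $r=k$ and integrating against $\omega$ gives (2).

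For IRW depth, suppose that $|J|=r\ge2$ and $\Delta^r\phi(j_J)\ne0$. The profile is affine on each side of $n/2$, so $j_J<n/2<j_J+r$. Thus fewer than $n/2$ of the $\ell_i(t_J)$ are positive, and fewer than $n/2$ are negative.

The face of the arrangement in $\mathbb R^k$ containing $t_J$ has a vertex in its closure. Passing to that vertex only changes signs to zero, so $J$ is contained in a balanced set. Hence (2) has at most $n+1+2^kh(\mathbf X)$ nonzero terms. Finally, $n=O(h(\mathbf X))$ by Proposition 1. □

**Proof. Theorem 2**

*Step 1: Mixed derivatives of the depth.* By (2), $D_\phi$ is smooth on the open set of generic samples. For $|I|=k$, differentiate once in the last coordinate of each observation indexed by $I$:

$$T_I=\Big(\prod_{i\in I}\frac{\partial}{\partial X_{id}}\Big)D_\phi(\mathbf X).$$

Only the term $J=I$ of (2) contributes. Let $A_I$ be the $k\times k$ matrix whose rows are the first $k$ coordinates of these observations. After substituting $z=A_It$, that term is

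$$\frac{\Delta^k\phi(j_I)}{|\det A_I|}\int\omega(A_I^{-1}z)\prod_{i\in I}\epsilon_{I,i}\mathbb 1\{\epsilon_{I,i}(z_i+X_{id})>0\}\,dz.$$

The mixed difference of this integral in the variables $X_{id}$ is the integral of $\omega(A_I^{-1}z)$ over a box. Shrinking the box gives

$$T_I=\Delta^k\phi(j_I)\,\omega(t_I)/|\det A_I|.$$

Let $q_I=\det(X_i\cdot X_l)_{i,l\in I}$. Cramer's rule and the Cauchy–Binet formula give $1+|t_I|^2=q_I/(\det A_I)^2$. Therefore

$$T_I=\frac{2}{V_d}\,\Delta^k\phi(j_I)\,|\det A_I|^k\,q_I^{-d/2}.\tag{4}$$

*Step 2: The polynomial $q_I$ is irreducible over $\mathbb R$.* It is homogeneous of degree two in each $X_i$, $i\in I$. Every factor is therefore homogeneous in each $X_i$.

Fix the other $k-1$ vectors, linearly independent. As a function of $X_i$, the polynomial $q_I$ vanishes only on their span, which has codimension two. A factor of degree one in $X_i$ would vanish on a hyperplane, so no such factor exists.

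A nontrivial factorization must thus have the form $q_I=P_1P_2$, where $P_1$ depends only on the vectors indexed by some $J$ and $P_2$ only on those indexed by $I\setminus J$. Both index sets are nonempty. Each factor is nonzero whenever its own vectors are independent, since these can be extended to $k$ independent vectors. Choose the two families to be independent separately but to share a vector. Then $P_1P_2\ne0$ while $q_I=0$, a contradiction.

*Step 3: Linear independence.* Let $K_0\subset\mathbb R$ be the countable field generated by $V_d$ and the values of $\phi$. For almost every sample, the $nd$ coordinates are algebraically independent over $K_0$. Such a sample is generic, and $K=K_0(\mathbf X)$ is a field of rational functions.

The $q_I$ are irreducible and involve different sets of variables. By unique factorization, no nonempty product of distinct $q_I$ is a square in $K$. We use the following case of Kummer theory [10, Chapter VI, §8]. If $K$ has characteristic zero and no nonempty subproduct of $q_1,\dots,q_m\in K^\times$ is a square, then the $2^m$ subproducts of $\sqrt{q_1},\dots,\sqrt{q_m}$ are linearly independent over $K$.

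Put $m=h_\phi(\mathbf X)$. Since $d$ is odd, (4) shows that each of the $m$ nonzero numbers $T_I$ lies in $K^\times\sqrt{q_I}$. Hence their $2^m$ subproducts are linearly independent over $\mathbb Q$.

*Step 4: Correct programs have correct derivatives.* If $g$ is $C^1$ on an open set, then $\{g=0,\nabla g\ne0\}$ is null by the implicit function theorem.

A program computes a $C^k$ function $f$ on an open set. Apply the preceding fact to $f-D_\phi$, restricted to generic samples, and to each of its derivatives of order less than $k$. Outside a null set, $f(\mathbf X)=D_\phi(\mathbf X)$ then implies that all derivatives through order $k$ agree at $\mathbf X$. There are countably many programs, so a single null set serves for all of them.

*Step 5: Counting.* Fix a sample outside the null sets of Steps 3 and 4, and a program of length $s$ that is correct there. List the partial derivatives of orders $1,\dots,k$ of each primitive $g_i$, evaluated at the arguments it receives. This gives at most $Bs$ real numbers, which we call parameters.

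For $1\le r\le k$, every derivative of order $r$ of $f_i$ with respect to the inputs is an integer polynomial in the parameters, of degree at most $ri$. Indeed, each term of the chain rule is one parameter times a product of derivatives of its arguments, whose orders sum to $r$. Derivatives of input coordinates are $0$ or $1$. By induction, the degree is at most $1+r(i-1)\le ri$.

Thus each $T_I$ is an integer polynomial of degree at most $ks$ in the parameters. The $2^m$ subproducts of Step 3 lie in the rational span of the monomials of degree at most $ksm$. As $k\le B$, comparing dimensions gives

$$2^m\le\binom{Bs+ksm}{Bs}\le\big(e(1+km/B)\big)^{Bs}\le\big(e(m+1)\big)^{Bs}.$$

Taking logarithms proves the bound.

*Step 6: The IRW profile.* Let $\psi(j)=\min(j,n-j)$ and $v=\lfloor n/2\rfloor$. Binomial coefficients outside their usual range are taken to be zero.

If $n$ is even, $\Delta^2\psi$ equals $-2$ at $v-1$ and vanishes elsewhere. Hence

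$$|\Delta^k\psi(j)|=2\binom{k-2}{v-1-j}.$$

If $n$ is odd, $\Delta^2\psi$ equals $-1$ at $v-1$ and $v$ and vanishes elsewhere. Hence

$$|\Delta^k\psi(j)|=\left|\binom{k-2}{v-j}-\binom{k-2}{v-1-j}\right|.$$

Because $k-2$ is even, these two coefficients are equal only when both vanish. In either case, $\Delta^k\psi(j)\ne0$ exactly when $j<n/2<j+k$. So $h_\phi=h$. □

**Proof. Corollary 2**

The upper bound $O(n^{d-1})$ holds for every profile. If $a$ is an even integer, expand $(\sum_i\operatorname{sgn}(X_i\cdot u))^a$. This gives $n^a$ integrals, each involving at most $a$ observations. Each is evaluated at cost $O(1)$ by triangulation.

For the lower bound, let $k'\ge2$ be the even member of $\{p-1,p\}$. Restrict the algorithm to samples in $\mathbb R^{k'+1}\times\{0\}$. The normalized projection of a uniform direction is uniform, so this gives an exact algorithm in the odd dimension $k'+1$.

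If $|z|^a$ agrees with a polynomial on all even integers, or on all odd integers, then $a$ is an even integer and the polynomial is $z^a$. In that case $a\ge p\ge k'$. So on neither parity class is $|z|^a$ a polynomial of degree less than $k'$.

Each parity class therefore contains a fixed $z$ at which the $k'$-th difference of $|z|^a$, with step two, is nonzero. For large $n$, choose the $z$ with the parity of $n$ and put $j=(n+z)/2$. Then $\Delta^{k'}\phi_a(j)\ne0$. Proposition 1 gives an open set on which $h_{\phi_a}=\Omega(n^{k'})$, and Theorem 2 applies. □

**Proof. Proposition 2**

Let $\theta_{il}$ be the angle between $X_i$ and $X_l$. Since $\sigma\{u:X_i\cdot u>0>X_l\cdot u\}=\theta_{il}/(2\pi)$, we have

$$D_{ID}(0;F_n)=\frac{2}{\pi n^2}\sum_{i,l}\kappa(\xi_i,\xi_l),\qquad \kappa(\xi,\zeta)=2\arctan\frac{|\xi-\zeta|}{|\xi+\zeta|},$$

where $\xi_i=X_i/|X_i|$ and $\arctan\infty=\pi/2$. The kernel is Lipschitz near pairs of unit vectors, so we may round each $\xi_i$ to $O(\log n)$ bits.

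Call two dyadic cubes of side $\rho$ *close* if their centres $c,c'$ satisfy $\min(|c-c'|,|c+c'|)<10\sqrt d\,\rho$. Start with all ordered pairs of occupied cubes of side one. Repeatedly replace each close pair by the pairs of its occupied children, stopping at side $2^{-H}$ with $H=O(\log n)$. Each cube is close to $O(1)$ cubes. The pairs of observations are thus partitioned into $O(n\log n)$ product blocks.

On a close block at the last level, $\kappa$ is within $O(2^{-H})$ of the constant $0$ or of the constant $\pi$.

On any other block, let the coordinates of $\xi$ and $\zeta$ vary over complex discs of radius $\rho$ about those of the centres. The two sums $\sum_l(\xi_l\pm\zeta_l)^2$ change by at most half of their central values. The ratio of their square roots stays in the sector $|\arg z|\le\pi/6$, so $\kappa$ is holomorphic and uniformly bounded there. The cubes lie within half this radius. By Cauchy's estimates, a Taylor polynomial of degree $O(H)$ has error $O(2^{-H})$ on the block.

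This polynomial has $H^{O(1)}$ coefficients, which power series arithmetic gives to the required precision in time $H^{O(1)}$. Its sum over the block is obtained from the moments of the points in the two cubes. All these moments take time $nH^{O(1)}$ to compute. Taking $H$ to be a large enough multiple of $\log n$ completes the proof. □

**Proof. Theorem 3**

Write the polynomial as $P(\xi)=\sum_Ac_A\prod_{v\in A}\xi_v$. Let $r$ be its degree and $W=\sum_A|c_A|$. It suffices to decide whether such a polynomial has a zero in $\{0,1\}^N$. We can then test $P-c$ for each of the $2^{o(N)}$ integers $|c|\le W$.

We split the variables into groups as in [19] and encode them by Chinese remaindering, a device used for dimension reduction in [20]. The use of slabs is in the spirit of [5].

*Step 1: Encoding assignments.* Let $\beta=\lceil2\log_2N\rceil$ and $g=\lceil N/(k\beta)\rceil$. Add dummy variables and form $k$ groups, each made of $g$ blocks of $\beta$ variables. Give every block its own prime in $(2^\beta,2^{\beta+1})$. For large $N$, the prime number theorem supplies enough primes.

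Encode an assignment to group $l$ by the least nonnegative integer $z_l$ whose residue modulo each block's prime is the binary value of that block. Then

$$0\le z_l<M:=2^{(\beta+1)g}=2^{N/k+o(N)}.$$

Let $Z_l$ be the set of these codes. Full assignments correspond bijectively to points of $Z=Z_1\times\dots\times Z_k$.

*Step 2: Reading a monomial from one linear form.* Fix a monomial $A$. Let $Q_l$ be the product of the primes of the blocks in group $l$ that meet $A$. Put

$$Q=\prod_lQ_l\le R:=2^{(\beta+1)r}=2^{o(N)},\qquad L_A(t)=\sum_{l=1}^k\frac{Q}{Q_l}\,t_l.$$

For $z\in Z$ we have $L_A(z)\equiv(Q/Q_l)z_l\pmod{Q_l}$, and $Q/Q_l$ is invertible modulo $Q_l$. Hence $L_A(z)$ determines every variable in $A$.

There is therefore a set $Y_A\subseteq\{0,\dots,kRM\}$ such that the monomial equals one at $z$ exactly when $L_A(z)\in Y_A$. We list it in time $2^{N/k+o(N)}$ by decoding each candidate value.

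*Step 3: A sum of slabs.* Let $\eta=1/(2kR)$ and define the integer-valued function

$$G(t)=\sum_Ac_A\sum_{m\in Y_A}\mathbb 1\{|L_A(t)-m|<\tfrac12\}+(W+1)\sum_{l=1}^k\Big(1-\sum_{z\in Z_l}\mathbb 1\{|t_l-z|<\eta\}\Big).$$

Suppose that $\|t-z\|_\infty<\eta$ for some $z\in Z$. Then $|L_A(t)-L_A(z)|<1/2$ for every $A$, so $G(t)$ is the value of $P$ at the assignment coded by $z$. For all other $t$, the second part is at least $W+1$ and the first is at least $-W$. Thus $G(t)\ge1$.

Let

$$\tau=\int\mathbb 1\{G(Mt)=0\}\,\omega(t)\,dt.$$

If $P$ has no zero, then $\tau=0$. Otherwise the set $\{t:G(Mt)=0\}$ contains a cube of side $1/(kRM)$ inside $[-1,1]^k$. In that case

$$\tau\ge\omega_0(kRM)^{-k},\qquad \omega_0=2V_d^{-1}d^{-d/2}.\tag{5}$$

*Step 4: Three samples.* Away from the boundary of a slab,

$$2\cdot\mathbb 1\{|L-m|<\rho\}=\operatorname{sgn}(L-m+\rho)+\operatorname{sgn}(m+\rho-L).$$

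We realize integer weights by repetition, negative weights by negation, and constants by $\operatorname{sgn}(1)$. After clearing denominators, this gives nonzero integer vectors $X_1,\dots,X_{n_0}$ such that

$$2G(Mt)=\sum_{i=1}^{n_0}\operatorname{sgn}\big(X_i\cdot(t,1)\big)\quad\text{for almost every }t.$$

Their coordinates are at most $2kRM+1$ in absolute value. The number $n_0$ is even and satisfies

$$n_0\le2W(kRM+1)+2k(W+1)(M+1).$$

Choose an even $n=2^{N/k+o(N)}$ with

$$n\ge n_0+2,\qquad n\ge2kRM+1,\qquad n^k\ge3(kRM)^k/\omega_0.$$

Let $e_d=(0,\dots,0,1)$. Form three samples by appending $(e_d,e_d)$, $(e_d,-e_d)$ or $(-e_d,-e_d)$. Pad each to size $n$ with pairs $(e_d,-e_d)$. Call the IRW depths of the origin $D_1$, $D_0$ and $D_{-1}$, respectively.

The IRW profile is $1-|2j-n|/n$. By (1),

$$n(1-D_c)=2\int|G(Mt)+c|\,\omega(t)\,dt,\qquad c\in\{-1,0,1\}.$$

Every integer $m$ satisfies $|m+1|+|m-1|-2|m|=2\cdot\mathbb 1\{m=0\}$. Therefore

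$$\tau=\frac n4\,(2D_0-D_1-D_{-1}).$$

Three depth computations with error $n^{-d}$ give $\tau$ with error $n^{-k}$. This is at most one third of the gap in (5), so they decide whether $P$ has a zero. For a randomized algorithm, repeat each computation $O(N)$ times and take the median.

Since $k-\delta\ge1$, the total time is $2^{o(N)}(n+n^{k-\delta})=2^{(1-\delta/k)N+o(N)}$. □
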